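# Quality Ladders with Many Firms: A Sharp Spillover Threshold for Market Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $m$-firm quality ladder with spillovers of Adlakha, Johari, and Weintraub, in the case where a firm learns equally from every rival of higher quality. They prove that stationary equilibria (SE) exist and are fragmented if returns to quality are decreasing and the spillover coefficient $\gamma$ is below a constant $\gamma_0$. They suggest that stronger spillovers may create dominant firms. We show that the boundary for market structure lies at a larger constant $\gamma^*$, given by an explicit recursion, and that it points the other way. If $\gamma>\gamma^*$, then under every strategy profile, at each date after an initial transient, the largest market share is $O((\log m)^\theta/m)$ with high probability, where $\theta$ is the quality elasticity of demand. This order is optimal among all strategy profiles. If $\gamma<\gamma^*$, returns are increasing, and investment can outweigh depreciation, then a sufficient polynomial lead gives one firm almost the whole market for a stretched exponential time, with high probability, in every Markov perfect equilibrium. Under decreasing returns, SE exist for every $\gamma$. Existence survives a small minimum investment level below $\gamma^*$, and fails for every positive minimum above it.

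## 1 Introduction

Quality ladder games are a standard model of how investment shapes an industry (Pakes and McGuire 1994). Their Markov perfect equilibria (MPE) are hard to analyze when firms are numerous. It is therefore common to study *stationary equilibrium* (SE), in which each firm responds to a fixed distribution of rivals.

Adlakha, Johari, and Weintraub (2015), henceforth AJW, give conditions on primitives under which SE exist, are approximate equilibria of large finite games, and describe fragmented markets. One of their main examples lets firms learn from better rivals. Their Proposition 2 covers this example when the spillover coefficient $\gamma$ is below a level $\gamma_0$, at which the largest possible spillover just offsets depreciation. For larger $\gamma$ they describe an informal scenario with a few dominant firms and a free-riding fringe.

This leaves two questions. *How far can the restriction on spillovers be relaxed?* And *what market structure arises in the finite game when it fails?* We answer both for equal spillover weights, in terms of one constant $\gamma^*>\frac52\gamma_0$.

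1. *Strong spillovers force fragmentation.* If $\gamma>\gamma^*$, then at each date after a transient, with high probability, no firm has a share above $O((\log m)^\theta/m)$ (Theorem 1). This holds for every strategy profile and every quality elasticity $\theta>0$. For a bound covering all profiles, neither the threshold nor the logarithmic factor can be improved (Proposition 1).

2. *Weaker spillovers let dominance persist.* Suppose $\gamma<\gamma^*$, $\theta>1$, and maximal investment outweighs depreciation. Then in every MPE of a large game, a firm with a sufficient polynomial lead keeps almost the whole market for $\exp(m^\xi)$ periods with high probability, for some $\xi>0$ (Theorem 2).

3. *The limit of the existence theorem.* If $\theta<1$, the conclusion of AJW's Proposition 2 holds for every $\gamma$. It is robust to a small minimum investment level when $\gamma<\gamma^*$. When $\gamma>\gamma^*$, there are infinitely many SE, and any positive minimum investment level leaves none (Theorem 3).

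Section 2 discusses earlier work, and Section 3 defines the model and the threshold. Section 4 explains the mechanism. Sections 5–7 state the results, and Section 8 concludes. All proofs are in the appendices.

## 2 Related Work

The closest paper is AJW. It builds on Weintraub, Benkard, and Van Roy (2008, 2011), who connect light tails to the quality of the stationary approximation. Light and Weintraub (2022) give existence results on compact state spaces, and conditions for uniqueness. These results do not determine market shares in exact equilibria of the finite game. In seeking conclusions common to all equilibria we follow Sutton (1991).

Imitation has long been modeled by waves on a quality ladder; see Henkin and Polterovich (1991) and Benhabib, Brunet, and Hager (2020). Stolyar (2020) studies traveling waves for particles on the real line whose jump rates depend on rank. Two known phenomena appear in our analysis. Fronts on a lattice can be pinned (Keener 1987), and finite populations can have logarithmic effects on the speed of a front (Brunet and Derrida 1997).

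The closest probabilistic model is that of Andreis, Asselah, and Dai Pra (2017). Their walkers drift upward and are pulled down at a rate proportional to the fraction strictly below them. They point out the importance of ties, and estimate the critical interaction strength for ergodicity. In our model the leading firms cannot advance without investment, which lets us identify the threshold exactly. We know of no earlier exact threshold for this game.

Our proofs use the classical method of comparison with a sliding family of profiles (Berestycki and Nirenberg 1991). Lemma 5 follows Doraszelski and Satterthwaite (2010), and Lemma 8 adapts a coupling of AJW.

## 3 Preliminaries and Definitions

### 3.1 The Model

There are $m$ firms. In period $t$, firm $i$ has quality $x_{i,t}\in\mathbb Z_+$ and invests $a_{i,t}\in[0,\bar a]$. Let $f_{-i,t}$ be the empirical distribution of its rivals' qualities. For any distribution $f$, write $G_f(x)=\sum_{y>x}f(y)$.

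*Transition dynamics.* Fix $\alpha>0$, $\gamma\ge0$, and $\delta\in(0,1)$. The *intensity* of firm $i$ is
$$\omega_{i,t}=\alpha a_{i,t}+\alpha\gamma\,G_{f_{-i,t}}(x_{i,t}).$$
With $s(\omega)=\omega/(1+\omega)$, quality evolves by
$$x_{i,t+1}=\big(x_{i,t}+\mathbf 1\{U_{i,t}\le s(\omega_{i,t})\}-D_{i,t}\big)^+.$$
All shocks are independent, $U_{i,t}$ is uniform on $[0,1]$, and $D_{i,t}$ is Bernoulli with mean $\delta$.

*Payoffs.* The discount factor is $\beta\in(0,1)$. A firm facing the distribution $f$ earns
$$\pi(x,a,f)=\frac{\tilde c\,(x+1)^\theta}{A(f)}-da,\qquad A(f)=\sum_y f(y)(y+1)^\theta,\tag{1}$$
where $\tilde c,d,\theta>0$. We call the first term revenue; it is zero if $A(f)=\infty$.

*Market shares.* The share of firm $i$ is its logit share at equal prices,
$$S_{i,t}=\frac{(x_{i,t}+1)^\theta}{\sum_j(x_{j,t}+1)^\theta}.$$

This is the model of AJW, Section 4.2, with weight function $\zeta\equiv1$. Throughout, put
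$$b=\alpha\gamma,\qquad r=\frac{1-\delta}{\delta},\qquad p^+(\omega)=\frac{(1-\delta)\omega}{1+\omega},\qquad p^-(\omega)=\frac{\delta}{1+\omega}.$$
Away from zero, $p^+$ and $p^-$ are the probabilities of moving up and down. Their ratio is $r\omega$. The condition of AJW is $\gamma<\gamma_0:=1/(r\alpha)$.

### 3.2 Equilibrium Concepts

An MPE is a profile of strategies that depend on the current vector of qualities and are mutual best responses at every state. We do not require symmetry. An MPE exists by Lemma 5.

An SE is a pair $(\mu,f)$. The strategy $\mu:\mathbb Z_+\to[0,\bar a]$ is optimal at every state when the rivals' distribution is fixed at $f$, and $f$ is invariant for the resulting chain.

An SE has the *asymptotic Markov equilibrium* (AME) property if the following holds from each initial quality. When rivals start independently from $f$ and use $\mu$, a firm's gain from replacing $\mu$ by its best Markov strategy vanishes almost surely as $m\to\infty$.

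We use Theorem 2 of AJW. It assumes compact actions, bounded increments, a polynomial bound on payoffs that is uniform in $(a,f)$, and payoffs and transitions continuous in $(a,f)$, with distances between distributions measured by $\sum_x x^p|f(x)-f'(x)|$. It concludes that every SE with a finite $p$th moment has the AME property. These assumptions hold here with $p=\theta$, for all $\theta$ and $\gamma$.

### 3.3 The Threshold

For $z\ge0$, set $w_{-1}=0$, $w_0=z$, and $q_1=1/r$. For $k\ge1$, define
$$1+w_k=(1+w_{k-1})(1+q_k),\qquad q_{k+1}=\frac{q_k}{r\,w_k}.\tag{2}$$
Let $W(z)=\lim_k w_k(z)$. By Lemma 1, $W$ is finite and continuous on $[0,1/r]$.

**Definition 1.** The *spillover threshold* is $\gamma^*=b^*/\alpha$, where
$$b^*=\max_{0\le z\le 1/r}W(z).$$

The constant $b^*$ depends only on $\delta$. Three steps of (2) at $z=0$ give
$$\frac{\gamma^*}{\gamma_0}\ge r\,w_3(0)>\frac52+\frac{\delta}{1-\delta}.$$
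In particular, the ratio is unbounded as $\delta\to1$.

## 4 Preview of the Mechanism

Consider a continuum of firms that do not invest. Those at the highest occupied level have nobody to learn from, so that level cannot rise. Suppose the population is stationary and the top level has mass $z/b$. Balancing the flows between neighboring levels gives exactly (2), where $w_k/b$ is the mass of the top $k+1$ levels. Far from quality zero, the total mass is one when $W(z)=b$.

Now put one firm ahead of the rest. In the continuum this changes nothing. Among $m$ firms, it draws a few rivals one level above the old top, and they draw others. Their expected number is multiplied by about $(1-\delta)(1+z)$ in each period. This factor exceeds one exactly when $z>1/r$.

If $b<b^*$, some profile with $z<1/r$ is large enough to hold the entire population, and it blocks the advance. If $b>b^*$, no such profile exists. The population then gains a level every $O(\log m)$ periods for as long as one firm stays ahead. Since that firm gains at most one level per period, its relative advantage is limited to a factor $O(\log m)$.

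## 5 Theory: Fragmentation

The first theorem makes no use of payoffs or optimality.

**Theorem 1.** *Suppose $\gamma>\gamma^*$. There are constants $C$ and $m_0$, depending only on $b$ and $\delta$, with the following property. For every $m\ge m_0$, every $\theta>0$, every strategy profile, every initial state, and every $t\ge\max_i x_{i,0}$,*
$$\Pr\Big(\max_i S_{i,t}>\frac{C\,(C\log m)^\theta}{m}\Big)\le\frac1{m^2}.$$

Strategies may be randomized, history dependent, or collusive. Thus above $\gamma^*$ a structure of dominant firms and a fringe cannot last, however strongly returns increase. The proof is in Appendix B.

One simple profile shows that the theorem is sharp in two respects.

**Proposition 1.** *Suppose $r\alpha\bar a>1$ and $\theta>0$. Let all firms start at zero. Let firm 1 always invest $\bar a$, and let its rivals never invest.*

1. *For every $\gamma>0$ there is $c>0$ such that, for large $m$, almost surely $\liminf_t S_{1,t}\ge c(\log m)^\theta/m$.*
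2. *If $\gamma<\gamma^*$ and $t=\lceil m^{2/\theta}\rceil$, then $S_{1,t}\to1$ in probability as $m\to\infty$.*

The condition $r\alpha\bar a>1$ says that maximal investment gives positive drift without spillovers.

## 6 Theory: Concentration

The profile in Proposition 1 need not be an equilibrium. Under increasing returns, however, the threshold is also sharp for equilibrium play.

**Theorem 2.** *Suppose $\gamma<\gamma^*$, $\theta>1$, and $r\alpha\bar a>1$. For every $\kappa>1/\theta$ there is $\xi>0$ such that the following holds for large $m$. If $x_{1,0}\ge m^\kappa$ and $x_{j,0}\le m^\xi$ for all $j\neq1$, then in every MPE*
$$\Pr\Big(S_{1,t}\ge1-m^{-\xi}\ \text{ for all }t\le e^{m^\xi}\Big)\ge1-e^{-m^\xi}.$$
*The same is true if the average $A$ in (1) is taken over all $m$ firms, including the firm itself.*

To compare the theorems, start one firm at $\lceil m^\kappa\rceil$ and all others at zero. Just above $\gamma^*$, its share has fallen to at most $m^{-1+o(1)}$ at date $\lceil m^\kappa\rceil$. Just below $\gamma^*$, it holds almost the whole market until date $\exp(m^\xi)$. Both statements hold with high probability in every MPE.

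Appendix C proves Proposition 1 and Theorem 2.

## 7 Stationary Equilibrium Revisited

We now return to Proposition 2 of AJW, which assumes $\theta<1$ and $\gamma<\gamma_0$.

**Theorem 3.**

1. *Suppose $\theta<1$. For every $\gamma\ge0$ an SE exists, and every SE has finite support and the AME property.*
2. *Suppose $\gamma>\gamma^*$ and $\theta>0$. For every large $L$ there is an SE with the AME property whose highest occupied level is $L$. In it $f(L)\ge1/(rb)$, and no firm invests.*
3. *Restrict investment to $[\underline a,\bar a]$, where $0<\underline a<\bar a$. If $\gamma>\gamma^*$, no SE exists for any $\theta>0$. If $\gamma<\gamma^*$, $\theta<1$, and $\underline a$ is small enough, then an SE exists and every SE has the AME property.*

Part 1 removes the restriction on $\gamma$. Part 2 shows that AJW's stronger conclusion, that all SE lie in one compact set, fails above $\gamma^*$. Part 3 shows that a condition on $\gamma$ that tolerates a small amount of baseline innovation can be extended up to $\gamma^*$ and not beyond.

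Theorem 1 still applies when investment is bounded below. Above $\gamma^*$ that model has no SE, yet every MPE of a large game is fragmented. Nonexistence of SE therefore does not indicate concentration.

## 8 Conclusions

For equal spillover weights, a single constant marks where fragmentation becomes unavoidable and where existence of SE stops being robust. Three questions remain outside our results.

1. *Other parameters.* We do not treat unequal weights, or market structure at $\gamma=\gamma^*$.
2. *Emergence of dominance.* Theorem 2 concerns the persistence of an existing lead over a long finite horizon. It does not say that a lead arises from a symmetric start.
3. *Price competition.* The proof of Theorem 1 bounds relative qualities for any payoff. Theorem 2 uses (1) or the stated variant, and does not cover exact Bertrand profits.

## Appendix A. Preliminary Lemmas

A *walker* on $\mathbb Z$ with intensity $\omega$ moves from $x$ to $x+\mathbf 1\{U\le s(\omega)\}-D$. It has *field* $h$ if its intensity at $x$ is $h(x)$. It is *reflected at $n$* if moves below $n$ are canceled.

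We write $\|\cdot\|$ for total variation distance and $\preceq$ for stochastic order. We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: the empirical tail of $n$ i.i.d. variables is uniformly within $\epsilon$ of the true tail, except with probability at most $2e^{-2n\epsilon^2}$ (Massart 1990).

For $0\le z\le1/r$, define the field $h_z$ by $h_z(-k)=w_{k-1}(z)$ for $k\ge0$, and $h_z(x)=0$ for $x>0$. Let $P_z$ be its transition kernel. Let $\phi_z$ be the distribution on $\mathbb Z$ with tail $G_{\phi_z}=h_z/W(z)$.

**Lemma 1.** *For $z,z'\in[0,1/r]$:*

1. *$W$ is finite and continuous, $\phi_z$ is continuous in total variation, and $\phi_z(-k)\le C(1-\delta)^k$.*
2. *$\phi_z$ is invariant for $P_z$.*
3. *$h_{1/r}$ and $\phi_{1/r}$ are $h_0$ and $\phi_0$ shifted up one level.*
4. *If $z>0$, then $\|\phi_{z'}P_z^n-\phi_z\|$ tends to zero geometrically in $n$.*

*Proof.* We have $w_1=z+(1+z)/r\ge1/r$ and $w_2=w_1+(1+w_1)/(r^2w_1)$. Hence
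$$rw_k\ge1+1/r=1/(1-\delta)\qquad(k\ge2).$$
It follows that $q_2\le1/r$ and $q_{k+1}\le(1-\delta)q_k$ for $k\ge2$. So the product $1+W(z)=(1+z)\prod_{k\ge1}(1+q_k)$ converges uniformly. Since $w_k-w_{k-1}=(1+w_{k-1})q_k$, part 1 follows.

Put $q_0=z$. Then $rw_kq_{k+1}=q_k$ for all $k\ge0$ and all $z\ge0$. Equivalently,
$$(w_{k+1}-w_k)\,p^+(w_k)=(w_k-w_{k-1})\,p^-(w_{k-1}).\tag{3}$$
This is detailed balance between levels $-k-1$ and $-k$, which proves part 2.

The pair $(w_1,q_2)$ at $z=0$ equals the pair $(w_0,q_1)$ at $z=1/r$. Thus $w_{k+1}(0)=w_k(1/r)$, which gives part 3.

For $z>0$, the chain is irreducible and aperiodic on $\{x\le0\}$. Take $V(x)=\rho^{-x}$ with $1<\rho<1/(1-\delta)$. For $x\le-3$,
$$\frac{P_zV(x)}{V(x)}=1-(\rho-1)\,p^-(h_z(x))\Big(\frac{rh_z(x)}{\rho}-1\Big),$$
and this is at most a constant smaller than one. Such a drift condition outside a finite set implies $\|P_z^n(x,\cdot)-\phi_z\|\le CV(x)\rho_1^n$ with $\rho_1<1$ (Meyn and Tweedie 1993, Theorem 15.0.1). By part 1, $V$ is integrable under $\phi_{z'}$. ∎

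**Lemma 2.** *Two walkers at $y\le x$ use the same shocks. Suppose that, if $y=x$, the walker at $x$ has at least the intensity of the other. Then their order is preserved after one step. This remains true if the upper walker is reflected, and if in addition the lower one is reflected at a level no higher.*

*Proof.* The case $y=x$ is immediate. If $y<x$, then $y'\le y+1-D\le x-D\le x'$. The reflections preserve this inequality. ∎

The next two lemmas describe the two sides of the threshold.

**Lemma 3.** *Let $b'>b^*$ and $\bar z>0$. There are $\eta>0$ and points $0=z_{-1}=z_0<z_1<\dots<z_J=1/r$, with $z_1\le\bar z$, such that the following holds for $0\le j\le J$. Suppose a distribution $\psi$ and a function $G\ge0$ satisfy*
$$\|\psi-\phi_{z_j}\|\le\|\phi_{z_{j-1}}-\phi_{z_j}\|,\qquad G\ge G_\psi-\eta.$$
*Then $b'G(x)\ge h_{z_j}(x)$, except possibly when $(j,x)=(1,-1)$.*

*Proof.* Let $g=1/b^*-1/b'$. By Lemma 1, choose $z_1<\min\{\bar z,1/r\}$ with $\|\phi_0-\phi_{z_1}\|\le g/(2r)$. Choose the remaining points so that consecutive distances are at most $gz_1/2$, and put $\eta=gz_1/2$.

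Consider a positive value $h=h_{z_j}(x)$ outside the exceptional case. Then $h\ge1/r$ if $j\le1$, and $h\ge z_1$ if $j\ge2$. Either way the two errors sum to at most $gh$. Hence $G(x)\ge h/b^*-gh=h/b'$. ∎

**Lemma 4.** *Let $b<b^*$. There are $\eta_0\in(0,1/r)$, $\lambda\in(0,1)$, and a distribution $\nu$ on $\mathbb Z_+$ with $G_\nu(x)\le C\lambda^x$, such that the following holds. If a walker with field $\eta_0+bG_\nu$, reflected at zero, starts with law $\preceq\nu$, then its law is $\preceq\nu$ at all times.*

*Proof.* By continuity, choose $z\in(0,1/r)$ and $n\ge1$ with $w_n=w_n(z)>b$. We construct $\nu$ on $\{-n,-n+1,\dots\}$ and then shift it up by $n$.

Put $\lambda=(1-rz)/2$. For small $\sigma>0$, set $\eta_0=\lambda\sigma/r$ and
$$\nu(-k)=(1-\sigma)\frac{w_k-w_{k-1}}{w_n}\quad(0\le k\le n),\qquad \nu(k)=\sigma(1-\lambda)\lambda^{k-1}\quad(k\ge1).$$
Let $h=\eta_0+bG_\nu$. We claim that
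$$\nu(x)\,p^+(h(x))\le\nu(x+1)\,p^-(h(x+1))\qquad(x\ge-n).\tag{4}$$

First let $x<0$. At $\sigma=0$, the field is $h_z$ multiplied by $b/w_n<1$. So (3) gives strict inequality in (4). These finitely many inequalities persist for small $\sigma$.

For $x\ge0$, monotonicity of $h$ gives
$$\frac{p^+(h(x))}{p^-(h(x+1))}\le rh(x)\le\lambda\sigma+rb\sigma.$$
Since $b\nu(0)\le z$, we have $\nu(0)(\lambda\sigma+rb\sigma)\le(\lambda+rz)\sigma=\nu(1)$. This is (4) at $x=0$. For $x\ge1$, it suffices to take $\sigma$ so small that $\lambda\sigma+rb\sigma\le\lambda$.

By (4), one step from $\nu$ increases no tail probability. Lemma 2 and induction finish the proof. ∎

**Lemma 5.** *Against fixed Markov strategies of the rivals, or against a fixed distribution $f$, the optimal action at each state is unique. It is continuous in the rivals' pure strategies under pointwise convergence, and in $f$ under the norm $\sum_x(x+1)^\theta|f(x)|$. A symmetric MPE exists. These statements also hold for the payoff variant in Theorem 2 and for the action set $[\underline a,\bar a]$.*

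*Proof.* Increments are bounded and payoffs grow polynomially. Thus, at each state, finite horizon values converge to the optimal value, uniformly in the rivals' strategies or in $f$. The value is therefore continuous in these arguments and satisfies Bellman's equation. It is also the optimum over history dependent strategies.

Up to a constant, the Bellman objective is
$$-da+\beta\,s(\alpha a+bG)\,\Delta,\tag{5}$$
where $G$ is the fraction of better rivals and $\Delta$ is the expected gain in continuation value from a success. This is strictly decreasing in $a$ if $\Delta\le0$, and strictly concave if $\Delta>0$. So the maximizer is unique, and hence continuous.

The maps from own quality and the rivals' empirical distribution to actions form a compact convex set in the product topology. The Schauder–Tychonoff theorem gives a fixed point of the best response. ∎

## Appendix B. Fragmentation: Proof

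Fix $b>b'>b^*$. The *auxiliary system* $Z$ consists of $m$ unreflected walkers that start at zero. Walker $i$ has intensity
$$\frac bm\max\big\{1,\ \#\{j:Z_j>Z_i\}\big\}.$$
It represents firms that never invest but always have some firm ahead of them.

**Lemma 6.** *There is $C_1$ such that, for large $m$, both of the following hold with probability at least $1-m^{-4}$.*

1. *For every $\tau\le m$, at least $m/(rb')$ walkers satisfy $Z_{i,\tau}\ge\tau/(C_1\log m)-2$.*
2. *Every walker satisfies $Z_{i,m}\ge m/(2C_1\log m)$.*

*Proof.* *Step 1: populating a new level.* Choose $\epsilon,c_1>0$ with
$$\Big(\frac1{rb'}-\epsilon\Big)\frac{(1-\delta)b}{1+b\epsilon}\ge\delta+2c_1.$$
This is possible because the left side equals $\delta b/b'>\delta$ at $\epsilon=0$.

Fix a level $L$. Let $N_t$ count the walkers at or above $L$. Let $E_t$ be the event that at least $m/(rb')$ walkers are at or above $L-1$. Given the history $\mathcal F_t$, the count $N_{t+1}$ is a sum of independent indicators. On $E_t$, its conditional mean is at least
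$$(1-\delta)N_t+(1-\delta)\Big(\frac m{rb'}-N_t\Big)^+s\Big(\frac{b\max\{1,N_t\}}m\Big).$$
This expression is nondecreasing in $N_t$. For $m\ge1/\epsilon$ and $N_t\le\epsilon m$, it is at least $(1-\delta)N_t+(\delta+2c_1)\max\{1,N_t\}$. Hence, on $E_t$,
$$\mathbb E[N_{t+1}\mid\mathcal F_t]\ge\begin{cases}(1+c_1)N_t+c_1,&N_t<\epsilon m,\\(1+2c_1)\epsilon m,&N_t\ge\epsilon m.\end{cases}\tag{6}$$

Let $M=\lceil C_2\log m\rceil$ with $C_2$ large, and fix a date $t_0$. Say that *seeding fails* if, for some $t\in[t_0+M,t_0+2M)$, the events $E_{t_0},\dots,E_{t-1}$ all hold but $N_t<\epsilon m$. We show that this has probability at most $2m^{-6}$.

Let $B_n$ be the event that $E_t$ holds and $N_t<\epsilon m$ for all $t_0\le t<t_0+n$. Put
$$F_n(u)=\mathbb E\big[e^{-uN_{t_0+n}};B_n\big].$$
Any sum $N$ of independent indicators satisfies $\mathbb Ee^{-uN}\le\exp(-(1-e^{-u})\mathbb EN)$. So by (6), for a small constant $u_0$ and all $0<u\le u_0$,
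$$F_{n+1}(u)\le e^{-c_1u/2}\,F_n\big(\min\{(1+c_1/2)u,\ u_0\}\big).$$
Iterate this from $u=1/m$. The argument reaches $u_0$ after $O(\log m)$ iterations, and each later iteration contributes a factor $e^{-c_1u_0/2}$. Since $N_t\le m$, we obtain $\Pr(B_M)\le eF_M(1/m)\le m^{-6}$ for every sufficiently large $C_2$.

If seeding fails outside $B_M$, then the count drops from at least $\epsilon m$ to below $\epsilon m$, in a step from a date at which $E_t$ holds. By (6) and Hoeffding's inequality, this has probability at most $2M\exp(-8c_1^2\epsilon^2m)$. This proves the claim.

*Step 2: independent walkers.* Apply Lemma 3 with $\bar z=b\epsilon$. Divide time into cycles $L=0,1,\dots$. Each cycle has stages $j=0,\dots,J$, and each stage lasts $M$ periods.

Let $Y_1,\dots,Y_m$ start independently from $\phi_0$. Walker $Y_i$ uses the shocks of $Z_i$, and has field $h_{z_j}(\cdot-L)$ in stage $j$ of cycle $L$. These fields are deterministic, so the $Y_i$ are i.i.d.

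By Lemma 1, we can take $C_2$ so large that
$$\|\phi_{z_{j-1}}P_{z_j}^M-\phi_{z_j}\|\le m^{-7}\qquad(0\le j\le J).$$
Markov kernels contract total variation, so these errors at most add. Part 3 of Lemma 1 joins each cycle to the next.

Consequently, up to date $m$, the law of $Y_i-L$ after $n$ periods of stage $j$ is within $m^{-6}$ of $\psi=\phi_{z_{j-1}}P_{z_j}^n$. By contraction and invariance, $\psi$ satisfies the hypothesis of Lemma 3. By DKW, the empirical tail of $Y-L$ is at least $G_\psi-\eta$ at every date up to $m$, except with probability at most $2(m+1)e^{-m\eta^2/2}$.

*Step 3: comparison.* Assume this tail bound. Assume also that seeding does not fail for any cycle $L$ that starts by date $m$, with $t_0$ its starting date. We show by induction that $Z_t\ge Y_t$ coordinatewise for $t\le m$. This holds at $t=0$, since $\phi_0$ is supported on the negative integers.

Suppose it holds up to a date $t$ in stage $j$ of cycle $L$. By Lemma 3, the fraction of $Z$-walkers above $x$ is at least $h_{z_j}(x-L)/b'$, unless $j=1$ and $x=L-1$. Since $h_{z_j}(-2)\ge1/r$, the event $E_t$ for level $L$ holds. The same was true at every earlier date of the cycle.

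In the exceptional case, successful seeding therefore gives $N_t\ge\epsilon m$. The intensity of a $Z$-walker at $L-1$ is then at least $b\epsilon\ge z_1$. So at every level the intensity in $Z$ is at least the field of $Y$. Lemma 2 completes the induction.

Choose $C_1$ with $(J+1)M\le C_1\log m$. The events $E_t$ give part 1.

For part 2, consider the start of the cycle $L$ containing date $m$. By Step 2 and the geometric tail of $\phi_0$, each $Y_i$ is then at least $L-O(\log m)$, except with probability $2m^{-6}$. It falls by at most $(J+1)M$ before date $m$. Since $L\ge m/(C_1\log m)-1$, part 2 follows. The excluded events have total probability $O(m^{-5})$. ∎

**Proof of Theorem 1.** Fix $t$. We use copies of $Z$ driven by the shocks of the game.

For each $\tau\le\min\{m,t\}$, start a copy at date $t-\tau$, and require part 1 of Lemma 6 after $\tau$ periods.

For each $1\le k\le t/m$, run a copy for $m$ periods from date $t-km$. Call block $k$ *bad* if part 2 of Lemma 6 fails for this copy. The indicators of bad blocks are i.i.d., with mean at most $m^{-4}$. Require that, for every $k$, at most $k/m$ of blocks $1,\dots,k$ are bad. Averages of i.i.d. variables form a reverse martingale, so by Doob's inequality this fails with probability at most $m^{-3}$.

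For large $m$, all these requirements hold with probability at least $1-m^{-2}$. They involve only the shocks, and the rest of the argument is pathwise.

Let firm $\ell$ have the highest quality $x$ at date $t$, and put $\tau=\lfloor x/3\rfloor$. Since $x\le\max_ix_{i,0}+t\le2t$, we have $\tau\le t$. If $\tau\ge1$, firm $\ell$ is above level $\tau$ throughout $[t-\tau,t]$.

Consider a copy of $Z$, possibly shifted, that runs within this interval, starts weakly below the firms, and never exceeds $\tau$. It stays weakly below the firms. Indeed, if firm $i$ is level with walker $i$, then its better rivals include $\ell$ and every $j$ with $Z_j>Z_i$. So Lemma 2 applies, whatever the investments are.

If $\tau\le m$, it follows that at least $m/(rb')$ firms have quality at least $\tau/(C_1\log m)-2$ at date $t$. This is trivially true when $\tau=0$.

If $\tau>m$, let $k=\lfloor\tau/m\rfloor$ and apply the comparison to blocks $k,\dots,1$ in turn. The first copy is unshifted, and each later copy is shifted to start at the minimum final position of the preceding one. No copy exceeds $km\le\tau$. A bad block lowers the minimum by at most $m$. Hence every firm has quality at least
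$$k\Big(1-\frac1m\Big)\frac{m}{2C_1\log m}-k\ \ge\ \frac{\tau}{8C_1\log m}.$$

Qualities are nonnegative and $x+1\le3\tau+3$. So in both cases, for a suitable $C$, at least $m/(rb')$ firms satisfy $x_{j,t}+1\ge(x+1)/(C\log m)$. Thus $S_{\ell,t}\le rb'(C\log m)^\theta/m$. ∎

## Appendix C. Concentration: Proof

In this appendix "rivals" are firms $2,\dots,m$, and $y_t$ is their highest quality.

**Lemma 7.** *Let $b<b^*$, and take $\lambda$ from Lemma 4. There are $C,c>0$ such that the following holds for large $m$ and all nonnegative integers $n_0\ge y_0$, $n$, and $T$. Outside an event of probability at most*
$$C(T+1)(e^{-cm}+m\lambda^n),$$
*we have $y_t\le n_0+n$ at every date $t\le T$ before which no rival has invested.*

*Proof.* Give each rival $j$ a walker $Y_j$ that uses its shocks, is reflected at $n_0$, and has field $\eta_0+bG_\nu(\cdot-n_0)$. Start these walkers independently from $\nu$ shifted by $n_0$. They are i.i.d., and by Lemma 4 their law always lies below this shift of $\nu$.

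Let $\hat G_t$ be their empirical tail. By DKW and a union bound, outside an event of the stated probability,
$$\max_jY_{j,t}\le n_0+n,\qquad b\hat G_t\le bG_\nu(\cdot-n_0)+\eta_0/2\qquad(t\le T).$$

Suppose every rival is weakly below its walker. A rival at $x$ that does not invest has intensity at most $b/(m-1)+b\hat G_t(x)$. For large $m$ this is at most the walkers' field at $x$. By Lemma 2, the order persists as long as no rival invests. ∎

**Proof of Proposition 1.** Firm 1 dominates a random walk with drift $v=s(\alpha\bar a)-\delta>0$.

For part 2, with probability tending to one we have $x_{1,t}\ge vt/2$ and, by Lemma 7, $y_t\le(\log m)^2$. Then $1-S_{1,t}=O((\log m)^{2\theta}/m)$.

For part 1, divide time into blocks of length
$$T_0=\Big\lfloor\frac{\log m}{2\log(1+b)}\Big\rfloor.$$
Condition on the start of a block, and let $n$ be the rivals' highest quality then. Let $N_k$ count the rivals above $n$ after $k$ periods. A rival at $n$ has intensity at most $b(N_k+1)/(m-1)$. Hence $\mathbb E[N_k+1]\le(1+b)^k$.

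Until some rival reaches $n+2$, those at $n+1$ have intensity at most $b/(m-1)$. So a rival reaches $n+2$ within the block with probability at most
$$\sum_{k<T_0}\frac{b(1+b)^k}{m-1}\le\frac{\sqrt m}{m-1}.$$

The change in $y$ over a block is bounded by $T_0$. Its conditional mean is therefore at most $1+T_0\sqrt m/(m-1)\le2$ for large $m$. The martingale strong law gives $\limsup_ty_t/t\le2/T_0$. Hence, almost surely,
$$\liminf_tS_{1,t}\ge\Big(1+m\big(2/(vT_0)\big)^\theta\Big)^{-1}\ge\frac{c(\log m)^\theta}m.\qquad∎$$

**Proof of Theorem 2.** Lowering $\kappa$ weakens the hypothesis on the initial state. Since $\theta>1$, we may thus assume $1/\theta<\kappa<2/(\theta+1)$. Choose $\xi>0$ so that
$$1+2\theta\xi-\theta\kappa<-\xi,\qquad 2\theta\xi<\kappa(\theta-1).\tag{7}$$
In particular $2\xi<\kappa<1$. Put $\Lambda=\lfloor m^\kappa\rfloor$ and $H=\lfloor m^{2\xi}\rfloor$.

Fix an MPE, with value functions $V_i$. These are nonnegative, because a firm can always invest nothing. Under either payoff, revenue at quality $x$ is at most $\tilde cm(x+1)^\theta$. So for a firm whose quality is at most $\Lambda+1$, discounted revenue from period $H$ onward is at most $\beta^H$ times a polynomial in $m$, which is $o(1)$. All estimates below are uniform over equilibria.

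*Step 1: rivals do not invest when $x_1\ge\Lambda/4$ and $y\le3H$.* During the next $H+1$ periods, $x_1\ge\Lambda/8$ and $y+1\le5H$, whatever the firms do. Under either payoff, a rival's revenue in each of these periods is at most
$$\tilde cm(40H/\Lambda)^\theta=o(1),$$
by (7). Its value at every successor state is therefore $o(1)$. Thus $\Delta=o(1)$ in (5), and zero is its unique optimal action.

*Step 2: firm 1 invests $\bar a$ when $\Lambda/2\le x_1\le\Lambda$ and $y\le H$.* Take any state $\mathbf x$ with $\Lambda/2-1\le x_1\le\Lambda$ and $y\le H+1$. Let $\mathbf x^+$ be the same state with firm 1 one level higher. Run the game from both states with the same shocks.

For $H$ periods both runs stay in the region of Step 1, with firm 1 strictly ahead of every rival. The rivals do not invest and receive the same spillovers in both runs. Their paths therefore coincide.

From $\mathbf x^+$, firm 1 can copy the actions of the run from $\mathbf x$ for $H$ periods, and invest nothing afterward. During those periods it stays exactly one level higher and earns at least as much. Hence $V_1(\mathbf x^+)-V_1(\mathbf x)$ is at least the first period's revenue difference, minus $o(1)$.

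Under (1), that difference is at least a positive constant times $\Lambda^{\theta-1}/H^\theta$, which diverges by (7).

In the variant, revenue is $\tilde cm(x_1+1)^\theta/((x_1+1)^\theta+R)$, where $R=\sum_{j\ne1}(x_j+1)^\theta$ lies in $[m-1,\Lambda^\theta]$. The difference is then at least a positive constant times $m^2/\Lambda^{\theta+1}$. This diverges because $\kappa<2/(\theta+1)$.

So $\Delta\to\infty$ in (5), and the objective is strictly increasing on $[0,\bar a]$ for large $m$.

*Step 3: persistence.* Consider the first exit from the region $\{x_1\ge\Lambda/2,\ y\le H\}$, and let $T=\lfloor e^{m^\xi}\rfloor$. No rival invests before this exit. Apply Lemma 7 with $n_0=\lfloor m^\xi\rfloor$ and $n=H-n_0$. It shows that an exit through $y>H$ by date $T$ has probability $o(e^{-m^\xi})$.

An exit through $x_1<\Lambda/2$ requires firm 1 to descend from its last visit to $\Lambda$, investing $\bar a$ throughout. A walker with constant intensity $\alpha\bar a$ ever falls $k$ levels with probability $(r\alpha\bar a)^{-k}$. A union bound over the starting date of the descent gives probability at most
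$$(T+1)(r\alpha\bar a)^{-\Lambda/2}=o(e^{-m^\xi}).$$

Finally, inside the region, $1-S_{1,t}\le m(2(H+1)/\Lambda)^\theta\le m^{-\xi}$ by (7). ∎

## Appendix D. Stationary Equilibrium: Proof

Here the action set is $[\underline a,\bar a]$, with $\underline a=0$ in parts 1 and 2 of Theorem 3. Let $\mu_f$ be the unique optimal strategy against $f$.

**Lemma 8.** *There is $C_0$, independent of $f$ and $\underline a$, such that $\mu_f(x)=\underline a$ whenever $C_0(x+1)^{\theta-1}<A(f)$.*

*Proof.* Let a firm starting at $x$ copy the actions of an optimal firm starting at $x+1$, with the same shocks. While they are one level apart, the lower firm has at least as large an intensity. Once they meet, they stay together. By Lemma 2 they never cross, so their gap is always zero or one. The optimal value $V$ therefore satisfies
$$V(x+1)-V(x)\le\frac{\tilde c}{A(f)}\sum_{t\ge0}\beta^t\max_{y\ge0,\ |y-x|\le t}\big[(y+2)^\theta-(y+1)^\theta\big]\le\frac{C(x+1)^{\theta-1}}{A(f)}.$$
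The last step follows by splitting the sum at $t=x/2$. The same bound, with a larger constant, holds for $\Delta$ in (5). Since $s'\le1$, the lemma follows. ∎

If $\theta<1$, then because $A(f)\ge1$ there is $K$ such that $\mu_f(x)=\underline a$ for all $x\ge K$ and all $f$.

**Proof of Theorem 3.** *Existence in parts 1 and 3.* Let $\Psi(f)$ be the law after one step of a firm that starts from $f$, faces $f$, and uses $\mu_f$. Fixed points of $\Psi$ are SE distributions.

If $\underline a=0$ and $f$ is supported on $\{0,\dots,K\}$, a firm at $K$ has intensity zero. So $\Psi$ maps this simplex into itself. Lemma 5 and Brouwer's theorem give an SE.

Now let $b<b^*$ and $\alpha\underline a\le\eta_0$, with $\eta_0$ and $\nu$ from Lemma 4. Let $\nu_K$ be $\nu$ shifted up by $K$. The set $\mathcal C=\{f:f\preceq\nu_K\}$ of distributions on $\mathbb Z_+$ is convex. It is compact in the norm of Lemma 5, because $\nu$ has a geometric tail.

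For $f\in\mathcal C$ and $x\ge K$, the intensity is at most $\eta_0+bG_{\nu_K}(x)$. Lemmas 2 and 4 give $\Psi(\mathcal C)\subset\mathcal C$. By Lemma 5, $\Psi$ is continuous in each coordinate, and hence in norm on $\mathcal C$. Schauder's theorem gives an SE.

*Tails in parts 1 and 3.* An invariant distribution of a birth–death chain satisfies detailed balance. The field is nonincreasing on $x\ge K$, so every SE satisfies
$$f(x+1)\le r\big(\alpha\underline a+bG_f(x)\big)f(x)\qquad(x\ge K).$$
Since $r\alpha\underline a<1$ and $G_f(x)\to0$, the tail is geometric. Theorem 2 of AJW gives the AME property.

If $\underline a=0$, summing over $x\ge n\ge K$ gives $G_f(n)\le rb\,G_f(n)\,G_f(n-1)$. Thus $G_f(n)=0$ once $rb\,G_f(n-1)<1$, and the support is finite.

*Part 2.* We have $w_L(1/r)\le b^*<b\le w_L(b)$. By continuity there is $z>1/r$ with $w_L(z)=b$. Define
$$f(L-k)=\frac{w_k(z)-w_{k-1}(z)}b\qquad(0\le k\le L).$$
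Then $bG_f(L-k)=w_{k-1}(z)$, so by (3) the distribution $f$ is invariant under zero investment.

Also $f(L)=z/b\ge1/(rb)$, so $A(f)\ge(L+1)^\theta/(rb)$. For large $L$, Lemma 8 gives $\mu_f=0$ on $\{0,\dots,L\}$. Hence $(\mu_f,f)$ is an SE. It has finite support, and so it has the AME property.

*Nonexistence in part 3.* Let $b>b^*$ and $\underline a>0$, and suppose $(\mu,f)$ is an SE. Apply Lemma 3 with $b'=b$ and $\bar z=\alpha\underline a$.

Suppose $f$ dominates $\phi_{z_{j-1}}$ shifted by $L$, where $1\le j\le J$. Take $\psi=\phi_{z_{j-1}}$ and $G=G_f(L+\cdot)$ in Lemma 3. This gives
$$\alpha\mu(x)+bG_f(x)\ge h_{z_j}(x-L)\qquad(x\in\mathbb Z_+),$$
where the exceptional case is covered by $\alpha\underline a\ge z_1$.

By Lemma 2, a firm with stationary law $f$ can be coupled above a walker with field $h_{z_j}(\cdot-L)$, started from the shifted $\phi_{z_{j-1}}$. By Lemma 1, the walker's law converges to the shifted $\phi_{z_j}$. So $f$ dominates that distribution too.

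Now $f$ dominates $\phi_0$, and $\phi_{z_J}$ is $\phi_0$ shifted up one level. By induction, $f$ dominates every upward shift of $\phi_0$. No probability distribution does so. ∎
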